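# A Sharp Regularity Threshold for Riemannian BFGS with Nonisometric Vector Transport

Claude

*Autonomous unpublished manuscript*

**Abstract.** Huang, Gallivan, and Absil proved global convergence of the Riemannian Broyden class for vector transports that are isometric and satisfy a locking condition, and they left open whether these hypotheses are needed. This paper studies the question for $C^2$ strongly retraction-convex functions and Wolfe steps, with the Hessian approximation transported as a bilinear form and the gradient as a covector. The answer depends on the regularity of the transport. There is a locking transport on $\mathbb R^3$, of class $C^{1,\alpha}$ for every $\alpha<1$, with which every Broyden method with exact line searches fails to minimize $\frac12\|x\|^2$ from a suitable start. For transports of class $C^{1,1}$, isometry is not needed by BFGS or by Broyden methods with bounded negative parameters. Locking to first order then gives R-linear convergence from every initial Hessian approximation, whatever the torsion of the transport, provided the search curves stay in a relatively compact region of strong retraction-convexity. If locking fails at first order, the update can break down at the first step.

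**Key words.** Riemannian optimization, quasi-Newton methods, Broyden class, vector transport, locking condition, torsion

**AMS subject classifications.** 65K05, 90C48, 90C53

## 1. Introduction

In Euclidean space, global convergence of BFGS on convex functions is due to Powell [11]. Byrd, Nocedal, and Yuan [2] extended it to Broyden parameters $\phi\in[0,1-\delta]$, and Zhang and Tewarson [16] to a range of negative parameters. These proofs follow the trace and the determinant of the Hessian approximation from one iteration to the next.

On a Riemannian manifold, the approximation must also be moved between tangent spaces by a vector transport. An isometric transport preserves trace and determinant, and the analyses of Ring and Wirth [13] and of Huang, Gallivan, and Absil [7] rely on this. The latter paper also imposes a *locking condition*, which aligns the transported step with the velocity of the search curve. It leaves open whether its convergence theorem survives without these hypotheses [7, section 2]. Later work constructed cheaper isometric transports [5], replaced locking by a cautious update while keeping isometry [6], or avoided transports by working in charts [14].

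This paper proves three results for the Broyden iteration written in a form that makes sense without isometry (Algorithm 1).

1. *Isometry cannot be dropped from the theorem of* [7] (Theorem 4.1). The counterexample uses $f(x)=\frac12\|x\|^2$ on $\mathbb R^3$, exact line searches, and exact locking, and it applies to all Broyden parameters at once. Its transport is $C^{1,\alpha}$ for every $\alpha<1$, which is more regular than [7] requires.
2. *For $C^{1,1}$ transports, BFGS does not need isometry* (Theorem 3.1). Under the convexity assumptions of [7], with a relatively compact region, locking to first order implies R-linear convergence. Bounded negative parameters are also covered. Positive parameters are not.
3. *For $C^{1,1}$ transports, locking to first order is necessary* for the update to exist on all such problems (Theorem 5.1).

The main obstacle is torsion. Locking constrains only the symmetric part of the derivative of the transport. The skew part makes the secant pairs resemble those of a nonsymmetric linear operator, and it can keep the iterates circling with steps that are square summable but not summable. A small loss of isometry at each step may then outweigh the self-correction of the update, as it does in Theorem 4.1. Consequently, Theorem 3.1 cannot be proved by treating that loss as a perturbation of the size of the step. The proof shows instead that BFGS steps cancel one another, uniformly in the Hessian approximation. Together with the smoothness of the transport, this bounds the distortion accumulated over $N$ steps by $N^{o(1)}$.

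Several ingredients are borrowed. The trace inequality is Powell's [11], and the estimate for products of transports is in the style of Young [15] and Lyons [9]. Counterexamples that begin by prescribing the iterates appear in [3, 10]. Liu et al. [8] use localized corrections of the objective to find a threshold of a similar kind for Euclidean DFP in two dimensions, in terms of the regularity of the Hessian.

Section 2 states the algorithm. Section 3 proves convergence, section 4 constructs the counterexample, and section 5 treats the necessity of locking. Section 6 lists what remains open.

## 2. The RBroyden family without isometry

Let $\mathcal M$ be a $d$-dimensional Riemannian manifold with metric $\langle\cdot,\cdot\rangle$, and let $R$ be a smooth retraction; see [1] for background. Write $\mathcal T_{R_\xi}=\mathrm DR_x(\xi)$, and assume $\mathcal T_{R_\xi}\xi\ne0$ for $\xi\neq0$. A *vector transport* is a continuous family of invertible linear maps $\mathcal T_\xi:\mathrm T_x\mathcal M\to \mathrm T_{R(\xi)}\mathcal M$ with $\mathcal T_{0}=\mathrm{id}$. It is of class $C^{1,\alpha}$ if its matrix in local coordinates has locally $\alpha$-Hölder first derivatives in $(x,\xi)$. The *locking condition* is

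$$\mathcal T_\xi\xi=\beta(\xi)\,\mathcal T_{R_\xi}\xi,\qquad \beta(\xi)=\|\mathcal T_\xi\xi\|/\|\mathcal T_{R_\xi}\xi\|.\tag{2.1}$$

If $\mathcal T$ is $C^{1,1}$, then in any chart $\mathcal T_\xi\xi-\mathcal T_{R_\xi}\xi=A_x(\xi)+O(\|\xi\|^3)$, with $A_x$ quadratic. Let $A_x^\perp(\xi)$ be the component of $A_x(\xi)$ orthogonal to $\xi$. Since $\beta(\xi)=1+\langle A_x(\xi),\xi\rangle/\|\xi\|^2+O(\|\xi\|^2)$, we have, uniformly on compact sets,

$$\beta(\xi)^{-1}\mathcal T_\xi\xi-\mathcal T_{R_\xi}\xi=A_x^\perp(\xi)+O(\|\xi\|^3).\tag{2.2}$$

We say that $\mathcal T$ *locks to first order* if $A^\perp\equiv0$. This is weaker than (2.1).

**Algorithm 1.** *Input:* $x_0$, a self-adjoint positive definite $\mathcal B_0$, and constants $0<c_1<\frac12$, $c_1<c_2<1$. While $\operatorname{grad}f(x_k)\ne0$, repeat the following steps.

1. Set $\xi_k=-\alpha_k\mathcal B_k^{-1}\operatorname{grad}f(x_k)$ and $x_{k+1}=R(\xi_k)$. Here $\alpha_k>0$ is chosen so that $m_k(t)=f(R(t\xi_k))$ satisfies
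$$m_k(1)\le m_k(0)+c_1m_k'(0),\qquad m_k'(1)\ge c_2m_k'(0).$$
2. With $\mathcal T_k=\mathcal T_{\xi_k}$, set
$$s_k=\mathcal T_k\xi_k,\quad y_k=\beta(\xi_k)^{-1}\operatorname{grad}f(x_{k+1})-\mathcal T_k^{-*}\operatorname{grad}f(x_k),\quad \tilde{\mathcal B}_k=\mathcal T_k^{-*}\mathcal B_k\mathcal T_k^{-1}.$$
3. If $\langle s_k,y_k\rangle\le0$, set $\mathcal B_{k+1}=\tilde{\mathcal B}_k$. Otherwise set
$$\mathcal B_{k+1}=\tilde{\mathcal B}_k-\frac{\tilde{\mathcal B}_ks_k(\tilde{\mathcal B}_ks_k)^\flat}{\langle s_k,\tilde{\mathcal B}_ks_k\rangle}+\frac{y_ky_k^\flat}{\langle s_k,y_k\rangle}+\phi_k\langle s_k,\tilde{\mathcal B}_ks_k\rangle v_kv_k^\flat,$$
where $v^\flat=\langle v,\cdot\rangle$, $v_k=y_k/\langle s_k,y_k\rangle-\tilde{\mathcal B}_ks_k/\langle s_k,\tilde{\mathcal B}_ks_k\rangle$, and $\phi_k$ is any number for which $\mathcal B_{k+1}$ is positive definite. BFGS is the choice $\phi_k=0$.

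For an isometric transport, $\mathcal T_k^{-*}=\mathcal T_k$, and these are the formulas of [7]. In general, the inverse adjoint keeps $\tilde{\mathcal B}_k$ self-adjoint and positive definite; see [12] for metric-free formulations of first-order methods. It also gives

$$\langle s_k,y_k\rangle=m_k'(1)-m_k'(0)+\big\langle\operatorname{grad}f(x_{k+1}),\,\beta(\xi_k)^{-1}\mathcal T_k\xi_k-\mathcal T_{R_{\xi_k}}\xi_k\big\rangle.\tag{2.3}$$

Under (2.1), the right side is positive, so no update is skipped.

It is convenient to pull the iteration back to one tangent space. Fix an index $a$ and identify $\mathrm T_{x_a}\mathcal M$ with $\mathbb R^d$ through an orthonormal basis. The *frame based at $a$* is given by $P_a=\mathrm{id}$ and $P_{i+1}=\mathcal T_iP_i$. Put

$$u_i=P_i^{-1}\xi_i,\quad X_i=\sum_{a\le l<i}u_l,\quad \gamma_i=P_i^*\operatorname{grad}f(x_i),\quad z_i=P_{i+1}^*y_i,\quad B_i=P_i^*\mathcal B_iP_i.$$

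The number $\delta_i=\gamma_i^TB_i^{-1}\gamma_i$ does not depend on $a$.

**Lemma 2.1.** *We have $B_iu_i=-\alpha_i\gamma_i$ and $z_i=\beta(\xi_i)^{-1}\gamma_{i+1}-\gamma_i$. If update $i$ is not skipped, then $B_{i+1}u_i=z_i$ and*

$$B_{i+1}=B_i-\frac{\gamma_i\gamma_i^T}{\delta_i}+\frac{z_iz_i^T}{z_i^Tu_i}+\phi_i\frac{\hat\gamma_i\hat\gamma_i^T}{\delta_i},\qquad \hat\gamma_i=\gamma_i-\frac{\gamma_i^Tu_i}{z_i^Tu_i}z_i.\tag{2.4}$$

*Proof.* Apply $P_{i+1}^*(\cdot)P_{i+1}$ to the update, and use $\gamma_i^Tu_i=-\alpha_i\delta_i$ and $u_i^TB_iu_i=\alpha_i^2\delta_i$. ∎

## 3. Global convergence analysis

### 3.1. Basic assumptions and definitions

In this section the iteration is assumed not to terminate.

**Assumption 3.1.** *The transport is $C^{1,1}$ and locks to first order.*

**Assumption 3.2.** *The function $f$ is $C^2$. There is a set $\Omega$ with compact closure such that $R(t\xi_k)\in\Omega$ for all $k$ and all $t\in[0,1]$. Moreover, $f$ is strongly retraction-convex in $\Omega$: there are $a_0,a_1>0$ such that*
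$$a_0\le \tfrac{d^2}{dt^2}f(R_x(t\eta))\le a_1$$
*whenever $\|\eta\|=1$, $t\geq0$, and $R_x(\tau\eta)\in\Omega$ for all $\tau\in[0,t]$.*

**Assumption 3.3.** *There is $\Phi\ge0$ such that $-\Phi\le\phi_k\le0$ for all $k$.*

Assumption 3.2 corresponds to [7, Assumptions 3.1–3.3]. The letters $c$ and $C$ denote positive constants that may change from line to line but do not depend on any iteration index. We write $\sigma_k=\|\xi_k\|$.

For nearby points $x$ and $x'$, with $\xi=R_x^{-1}(x')$, define

$$\mathcal A(x',x):\mathrm T_x\mathcal M\oplus\mathbb R\to\mathrm T_{x'}\mathcal M\oplus\mathbb R,\qquad (v,t)\mapsto(\mathcal T_\xi(v-t\xi),\,t).$$

This is a discrete form of Cartan's development. It records the transport and the displacement together.

For an interval of indices $J=[i,j]$, whose *steps* are $i,\dots,j-1$, let $\operatorname{diam}J$ be the diameter of $\{x_i,\dots,x_j\}$. Given a parameter $G\ge1$, put

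$$\Sigma(J)=\sum_{i\le l<j}\sigma_l^2,\qquad \nu(J)=\Big(\sum_{i\le l<j}\sigma_l^3\Big)^{1/3},\qquad \omega(J)=\nu(J)+G^2\Sigma(J),$$

$$\varepsilon(J)=\|\mathcal A(x_j,x_{j-1})\cdots\mathcal A(x_{i+1},x_i)-\mathcal A(x_j,x_i)\|.$$

A frame is *tame* on an interval if $\|P_i\|\le2$ and $\|P_i^{-1}\|\le2$ there.

### 3.2. Preliminary lemmas

Assumptions 3.1–3.3 are in force throughout this subsection. The first lemma collects the local estimates.

**Lemma 3.1.** *There is $r_0>0$ for which the following hold.*

(a) *$f(x_k)-f(x_{k+1})\ge c\sigma_k^2$ and $|m_k'(0)|\le C\sigma_k^2$. In particular, $\sum\sigma_k^2<\infty$.*

(b) *For $\xi\in\mathrm T_x\mathcal M$ with $x\in\overline\Omega$ and $\|\xi\|\le 2r_0$, the vector*
$$z(\xi)=\beta(\xi)^{-1}\mathcal T_\xi^*\operatorname{grad}f(R(\xi))-\operatorname{grad}f(x)$$
*satisfies $\langle z(\xi),\xi\rangle\ge c\|\xi\|^2$ and $\|z(\xi)\|\le C\|\xi\|$.*

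(c) *If $x,x',x''\in\overline\Omega$ have mutual distances at most $r\le r_0$, then $\|\mathcal A(x',x)^{\pm1}\|\le1+Cr$ and*
$$\|\mathcal A(x'',x')\mathcal A(x',x)-\mathcal A(x'',x)\|\le Cr^2.$$

*Proof.* (a) Strong convexity and the first Wolfe condition give $(1-c_1)|m_k'(0)|\ge a_0\sigma_k^2/2$. The second condition gives $(1-c_2)|m_k'(0)|\le a_1\sigma_k^2$.

(b) Let $m(t)=f(R(t\xi))$. As in (2.3), and by (2.2), $\langle z(\xi),\xi\rangle=m'(1)-m'(0)+O(\|\xi\|^3)$. By uniform continuity, $m''\ge a_0\|\xi\|^2/2$ on $[0,1]$ when $r_0$ is small. The upper bound holds because $f$ is $C^2$ and $\beta(\xi)=1+O(\|\xi\|)$.

(c) In a chart, $\mathcal A(x',x)=I+\Gamma(x)[x'-x]+O(|x'-x|^2)$, where $\Gamma(x)$ is linear and depends on $x$ in a Lipschitz way. Both claims follow by compactness. ∎

From now on, all indices are at least some large $k_0$, so that the steps are short and no update is skipped. Since $z_i=P_i^*z(\xi_i)$, a tame frame satisfies

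$$z_i^Tu_i\ge c|u_i|^2,\qquad |\gamma_i^Tu_i|\le C|u_i|^2,\qquad |z_i|+|\gamma_{i+1}-\gamma_i|+|\hat\gamma_i-\gamma_i|\le C|u_i|.\tag{3.1}$$

Because $\phi_l\le0$, summing (2.4) in such a frame gives

$$B_j+\sum_{i\le l<j}\frac{\gamma_l\gamma_l^T}{\delta_l}\preceq B_i+C(j-i)I.\tag{3.2}$$

The next observation is used twice.

**Lemma 3.2.** *Given $c,C>0$, there is an integer $m$ with the following property. If $z_1,\dots,z_m$ and nonzero $u_1,\dots,u_m$ in $\mathbb R^d$ satisfy $z_t^Tu_t\ge c|u_t|^2$ and $|z_t|\le C|u_t|$, then $z_t^Tu_{t'}\ge\frac c2|u_t||u_{t'}|$ for some $t<t'$.*

*Proof.* For large $m$, two of the unit vectors $u_t/|u_t|$ are within distance $c/(2C)$ of each other. ∎

Lemma 3.3 replaces the usual determinant estimate. Unlike that estimate, it is uniform in the Hessian approximation.

**Lemma 3.3.** *There is an integer $m_0$ such that any $m_0$ consecutive indices, taken sufficiently late, include one with $\delta_r\le CS^2$, where $S$ is the largest $\sigma_l$ among them.*

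*Proof.* Take $m_0$ from Lemma 3.2 and (3.1). For large $k_0$, the frame based at the first index is tame on the block. Hence there are $i<l$ in the block such that $\hat u=u_l/|u_l|$ satisfies $z_i^T\hat u\ge c|u_i|$. Since $B_{i+1}u_i=z_i$, the Cauchy–Schwarz inequality gives

$$\hat u^TB_{i+1}\hat u\ge(z_i^T\hat u)^2/z_i^Tu_i\ge c.$$

On the other hand, $\hat u^TB_l\hat u=(\gamma_l^T\hat u)^2/\delta_l$. Therefore (2.4) implies

$$c\le\sum_{r=i+1}^{l}\frac{(\gamma_r^T\hat u)^2+\Phi(\hat\gamma_r^T\hat u)^2}{\delta_r}.$$

By (3.1), $|\gamma_l^T\hat u|\le CS$, and every $\gamma_r$ and $\hat\gamma_r$ in the sum lies within $CS$ of $\gamma_l$. Each numerator is thus at most $CS^2$, and the claim follows. ∎

Lemma 3.4 is an approximate form of the orthogonality between gradients and earlier steps in the conjugate gradient method. We write $|v|_B=(v^TBv)^{1/2}$.

**Lemma 3.4.** *Suppose that a frame is tame on an interval $I$, and that for some $\Lambda\ge1$ we have $|X_j-X_i|\le\Lambda\,\omega([i,j])$ for all $i<j$ in $I$. Let $p<r<q$ be indices in $I$ with $q-r\ge\max\{m_0,(q-p)^{4/5}\}$. Then there is $\tau\in[r,q)$ such that*

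$$|\gamma_\tau^T(X_j-X_i)|\le C\Lambda\,\omega(I)^2\qquad\text{for all } i,j\in[p,r].$$

*Proof.* Let $N=q-p$ and $\omega=\omega(I)$. For $J=[i,j]$, put $b(J)=|X_j-X_i|_{B_j}$. For a single step, $b(J)=(z_i^Tu_i)^{1/2}\le C\sigma_i$. If $J$ is bisected into $J_1$ and $J_2$, then (3.2) gives

$$b(J)\le b(J_1)+b(J_2)+C\Lambda(j-i)^{1/2}\omega(J).$$

Bisect an interval $J\subset[p,r]$ repeatedly. At depth $h$ there are at most $2^h$ pieces, each with $O(N2^{-h})$ steps. By Hölder's inequality, their $\omega$-values sum to at most $2^{2h/3}\omega$. Hence

$$b(J)\le C\Lambda\omega\sum_{2^h\le2N}(N2^{-h})^{1/2}2^{2h/3}\le C\Lambda N^{2/3}\omega.$$

By (3.2), the matrix $W=B_r+CNI$ dominates $\sum_{r\le l<q}\gamma_l\gamma_l^T/\delta_l$. Also by (3.2), for $i<j$ in $[p,r]$,

$$|X_j-X_i|_W\le b([i,j])+CN^{1/2}|X_j-X_i|\le C\Lambda N^{2/3}\omega.$$

Taking a trace shows that $\sum_{r\le l<q}\gamma_l^TW^{-1}\gamma_l/\delta_l\le d$. So some $\tau\in[r,q)$ satisfies $\gamma_\tau^TW^{-1}\gamma_\tau\le d/M$, where $M=\sum_{r\le l<q}1/\delta_l$.

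Choose $\lfloor(q-r)/m_0\rfloor$ disjoint blocks of length $m_0$ in $[r,q)$, with largest steps $S_1,S_2,\dots$. Lemma 3.3 and Hölder's inequality give

$$M\ge c\sum_t S_t^{-2}\ge c(q-r)^{5/3}\Big(\sum_t S_t^3\Big)^{-2/3}\ge cN^{4/3}\omega^{-2}.$$

The claim follows from $|\gamma_\tau^T(X_j-X_i)|\le(d/M)^{1/2}|X_j-X_i|_W$. ∎

The next lemma is the central estimate. It bounds the displacement by the $\ell^3$ norm of the steps, and the accumulated error of the transport by the sum of their squares. The two bounds are proved together.

**Lemma 3.5.** *There are constants $C_*$, $C_1$, and $\mu$ with the following property. Let $L\ge1$ and $G=C_*(\log\log(L+16))^{\mu}$. Every interval $I$ with at most $L$ steps and with $\Sigma(I)\le G^{-8}$ satisfies*

$$\operatorname{diam}I\le G\,\omega(I),\qquad \varepsilon(I)\le C_1G^2\Sigma(I).\tag{3.3}$$

*Moreover, the frame based at the first index of $I$ is tame on $I$.*

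*Proof.* We use induction on the number of steps. The constant $C_1$ is fixed in Step 1, the exponent $\mu$ in Step 4, and $C_*\geq C_1$ is then taken large. No constant $c$ or $C$ below depends on $C_*$.

The case of one step is immediate. Suppose that (3.3) holds for all proper subintervals of $I$. Adding the last step shows that

$$\operatorname{diam}J\le2G\omega(J)\le4G^{-3}\le r_0\qquad\text{for every }J\subset I.$$

*Step 1: the bound on $\varepsilon(I)$.* In an interval $J$, delete a median step for the weights $\sigma_l^3$ and a median step for the weights $\sigma_l^2$. At most three subintervals remain, which we call the children of $J$. Each child has at most half of $\nu(J)^3$ and at most half of $\Sigma(J)$. Repeating this from $I$ produces a finite tree.

Put $\rho(J)=2G\omega(J)$. Each child $J'$ of $J$ has $\varepsilon(J')\le\rho(J)$ by induction. In the product that defines $\varepsilon(J)$, replace the part belonging to each child by a single factor $\mathcal A$. At most five factors remain, and Lemma 3.1(c) gives

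$$\varepsilon(J)\le(1+C\rho(J))\sum_{J'\text{ child of }J}\varepsilon(J')+C\rho(J)^2.$$

Along each branch, $\rho$ decreases geometrically from $\rho(I)\le1$. Therefore

$$\varepsilon(I)\le C\sum_J\rho(J)^2\le CG^2\sum_J\nu(J)^2+CG^6\sum_J\Sigma(J)^2,$$

where the sums run over the tree.

The intervals containing a given step $l$ form a chain. Along it, $\nu(J)$ decreases geometrically and stays at least $\sigma_l$. Hence

$$\sum_J\nu(J)^2=\sum_l\sigma_l^3\sum_{J\ni l}\nu(J)^{-1}\le C\,\Sigma(I).$$

Also, $\sum_J\Sigma(J)^2\le2\Sigma(I)^2$. Since $G^4\Sigma(I)\le1$, the second inequality in (3.3) follows, and this fixes $C_1$.

*Step 2: passage to the frame.* Use the frame based at the first index of $I$, and write $\omega=\omega(I)$. For $i<j$ in $I$, the product in $\varepsilon([i,j])$ is the map

$$(v,t)\mapsto\big(P_jP_i^{-1}v-tP_j(X_j-X_i),\,t\big).$$

Comparing it with $\mathcal A(x_j,x_i)$, and writing $\xi=R_{x_i}^{-1}(x_j)$, we obtain

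$$P_jP_i^{-1}=\mathcal T_\xi+O(\varepsilon([i,j])),\qquad P_i(X_j-X_i)=\xi+O(\varepsilon([i,j])).$$

Here $\varepsilon([i,j])\le C_1\omega([i,j])$. It follows that the frame is tame, that Lemma 3.4 applies with $\Lambda=CG$, and that

$$\operatorname{dist}(x_i,x_j)\le C|X_j-X_i|+C\omega.$$

The vector $z_{ij}=\beta(\xi)^{-1}\gamma_j-\gamma_i$ equals $P_i^*z(\xi)+O(\omega)$. By Lemma 3.1(b), whenever $|X_j-X_i|\ge C\omega$,

$$z_{ij}^T(X_j-X_i)\ge c|X_j-X_i|^2,\qquad |z_{ij}|\le C|X_j-X_i|.\tag{3.4}$$

*Step 3: nested intervals.* Suppose, for a contradiction, that $\operatorname{diam}I>G\omega$. Then there is a unit vector $e$ such that the *height* $e^TX_i$ oscillates by at least $D_1=cG\omega$ on $I_1=I$. One step changes the height by at most $2\omega$.

Let the height oscillate by at least $D_t$ on $I_t=[p,q]$. Put $\ell_0=q-p$ and $\ell_{h+1}=\lceil\ell_h^{4/5}\rceil$, and stop as soon as $\ell_h\le m_1$. Here $m_1$ is a constant such that $m_0\le\lceil\ell^{4/5}\rceil\le\ell^{9/10}$ for all $\ell>m_1$. This divides $I_t$ into at most $H=C\log\log(L+16)$ intervals $[q-\ell_h,q-\ell_{h+1}]$ and a remainder of at most $m_1$ steps.

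Provided $D_t\ge CH\omega$, one of these intervals, say $E=[p',r]$, has oscillation at least $D'=D_t/(2H)$. Apply Lemma 3.4 to $p'<r<q$, and call the resulting index $\tau_t$.

One of the two extreme heights on $E$ differs from the height at $\tau_t$ by at least $D'/2$. Let $I_{t+1}\subset E$ be the maximal interval, around an index attaining this extreme, on which the height stays within $D'/4$ of it. Its oscillation is at least $D'/4-2\omega\geq D'/8$. With $D_{t+1}=D_t/(16H)$, we have obtained the following.

- The height oscillates by at least $D_{t+1}$ on $I_{t+1}$.
- Every $i\in I_{t+1}$ satisfies $i<\tau_t$ and $|X_{\tau_t}-X_i|\ge D_{t+1}$.
- All $i,j\in I_{t+1}$ satisfy $|\gamma_{\tau_t}^T(X_j-X_i)|\le CG\omega^2$.

*Step 4: the contradiction.* Take $m$ from Lemma 3.2, for the constants in (3.4), and set $\mu=4m$. Then

$$\frac{D_{2m+1}^2}{G\omega^2}=\frac{c^2G}{(16H)^{4m}}$$

can be made as large as we wish by increasing $C_*$. In particular, Step 3 can be carried out for $t=1,\dots,2m$.

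For odd $t<2m$, let $U_t=X_{\tau_t}-X_{\tau_{t+1}}$ and $Z_t=z_{\tau_{t+1}\tau_t}$. These $m$ pairs satisfy (3.4). So there are odd indices $t<t'$ with

$$Z_t^TU_{t'}\ge cD_{2m+1}^2.$$

However, $\tau_{t'}$ and $\tau_{t'+1}$ lie in $I_{t+2}\subset I_{t+1}$, and $Z_t$ is a combination of $\gamma_{\tau_t}$ and $\gamma_{\tau_{t+1}}$ with bounded coefficients. Hence $|Z_t^TU_{t'}|\le CG\omega^2$. For large $C_*$ these two inequalities are incompatible. ∎

### 3.3. Main convergence result

Lemma 3.5 leaves so little distortion that the trace inequality becomes effective again.

**Theorem 3.1.** *Suppose Assumptions 3.1, 3.2, and 3.3 hold. Then, for every positive definite $\mathcal B_0$, the sequence $\{x_k\}$ generated by Algorithm 1 converges R-linearly to a nondegenerate local minimizer of $f$. Only finitely many updates are skipped, and none is skipped if (2.1) holds.*

*Proof.* The statements about skipping follow from Lemma 3.1 and (2.3).

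Given $N$, take $G$ from Lemma 3.5 with $L=N$. Divide $[k_0,N]$ into consecutive pieces, each consisting of a maximal interval with $\Sigma\le G^{-8}$ followed by one further step, if any remains. There are at most $1+CG^8$ pieces. By Lemma 3.5, the transport across a piece and its inverse have norm at most 4. Thus the frame based at $k_0$ satisfies

$$\Theta_N:=\max_{k_0\le k\le N}\|P_k^{\pm1}\|\le4^{1+CG^8}=N^{o(1)}.$$

In this frame, $|z_k|^2/z_k^Tu_k\le C\Theta_N^2$ and $|\gamma_k|\ge\|\operatorname{grad}f(x_k)\|/\Theta_N$. Taking traces in (2.4) therefore gives

$$\sum_{k_0\le k<N}\frac{\|\operatorname{grad}f(x_k)\|^2}{\delta_k}\le CN\Theta_N^4.$$

Let $F_j=f(x_{k_0+jm_0})-\lim_kf(x_k)$. By Lemmas 3.3 and 3.1(a), the $j$th block of $m_0$ indices contains an index $i_j$ with $\delta_{i_j}\le C(F_j-F_{j+1})$. With $N=k_0+Jm_0$, we obtain

$$\sum_{j<J}\frac{\|\operatorname{grad}f(x_{i_j})\|^2}{F_j-F_{j+1}}\le CJ\Theta_N^4=J^{1+o(1)}.\tag{3.5}$$

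If the gradients were bounded away from zero, the left side would be at least $cJ^2/F_0$. Hence some accumulation point $x^*$ is stationary.

By Assumption 3.2 and continuity, $\operatorname{Hess}f(x^*)$ is positive definite. We have $f(x_k)\downarrow f(x^*)$ and $\sigma_k\to0$, so late iterates cannot cross a small annulus around $x^*$. Thus $x_k\to x^*$.

It follows that $\|\operatorname{grad}f(x_{i_j})\|^2\ge cF_{j+1}$. By (3.5), at least half of the indices $j<J$ satisfy $F_{j+1}\le(1-c\Theta_N^{-4})F_j$. Therefore

$$F_J\le F_0\exp(-cJ\Theta_N^{-4}).\tag{3.6}$$

Since $\Theta_N=N^{o(1)}$, this bound and Lemma 3.1(a) give $\sum\sigma_k<\infty$. Because $\|\mathcal T_k^{\pm1}\|\le1+C\sigma_k$, the numbers $\Theta_N$ are in fact bounded. Now (3.6) and quadratic growth at $x^*$ give R-linear convergence. ∎

The theorem covers the differentiated retraction itself, wherever it is invertible. It also covers every smooth transport with the expansion

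$$\mathcal T_\xi v=\mathcal T_{R_\xi}\big(v+\mathcal S_x(\xi,v)\big)+O(\|\xi\|^2\|v\|),$$

where the torsion term $\mathcal S_x$ is any skew-symmetric bilinear map, of any size.

## 4. Failure of convergence below $C^{1,1}$

The transports admitted in [7] need only be continuous and satisfy $\mathcal T_\xi^{\pm1}-\mathcal T_{R_\xi}^{\pm1}=O(\|\xi\|)$ locally. The following example meets all the hypotheses of [7, Theorem 3.1] except isometry.

**Theorem 4.1.** *Let $\mathcal M=\mathbb R^3$, $R_x(\xi)=x+\xi$, and $f(x)=\frac12|x|^2$. There are a vector transport, an initial point, and an initial Hessian approximation with the following properties.*

(a) *$\mathcal T_\xi\xi=\xi$ for all $\xi$, so the locking condition holds.*

(b) *$\mathcal T$ is $C^{1,\alpha}$ for every $\alpha<1$, and $\mathcal T_\xi^*\mathcal T_\xi-I=O(|\xi|^2\log^4(1/|\xi|))$ as $\xi\to0$.*

(c) *For every admissible sequence $\{\phi_k\}$, Algorithm 1 with exact line searches skips no update, and $|\operatorname{grad}f(x_k)|\to1$.*

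Exact line searches on this function satisfy the Wolfe conditions.

*Proof.* We start the iteration at a large index $k_0$. We first prescribe the iterates and the main part of the transport. A very small correction then makes BFGS follow these iterates exactly.

*Step 1: scalar data.* For real $k\ge k_0-1$, put

$$\sigma_k=\frac1{\sqrt k\,\log k},\qquad \kappa_k=\frac1{\sqrt3}-\frac{\log^2k}{k},\qquad r_k^2=1+\sum_{j\ge1}\sigma_{k+j}^2.$$

For $k\geq k_0$, define $h_k$ and small positive angles $\psi_k,\chi_k$ by

$$r_k\sin\psi_k=\kappa_{k-1}\sigma_k,\qquad r_k\sin\chi_k=\sigma_{k+1}\sqrt{1+\kappa_k^2},$$

$$r_k\sin\chi_k-(1+h_k)r_k\sin\psi_k=\kappa_k\sigma_k.\tag{4.1}$$

Set $\theta_k=\chi_k-\psi_k$, and define $\vartheta_k$ by $\theta_k=\sigma_k\big(1/(\sqrt3\,r_k)+\vartheta_k\big)$.

The function $\sqrt{1+\kappa^2}-2\kappa$ vanishes at $1/\sqrt3$ and has derivative $-3/2$ there. Taylor expansion therefore gives

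$$h_k=\frac{3\sqrt3}{2}\frac{\log^2k}{k}+O(1/k),\qquad \vartheta_k=O\Big(\frac{\log^2k}{k}\Big).\tag{4.2}$$

Differentiating the defining formulas shows that the $j$th derivatives of $h_k$ and $\vartheta_k$ with respect to $k$ are $O(k^{-1-j}\log^2k)$ for $j\le2$.

Regard these quantities as functions $h(\sigma)$ and $\vartheta(\sigma)$ of $\sigma=\sigma_k$. Since $d^jk/d\sigma^j=O(k\sigma^{-j})$, we get

$$|h^{(j)}(\sigma)|+|\vartheta^{(j)}(\sigma)|=O(\sigma^{2-j}\log^4(1/\sigma)),\qquad j=0,1,2.\tag{4.3}$$

Extend both functions smoothly to $(0,\infty)$, with $h\ge0$, and let them vanish at $0$.

*Step 2: the main part of the transport.* Let $\Pi_\xi=I-\xi\xi^T/|\xi|^2$, and let $[\xi]_\times$ be the matrix of $v\mapsto\xi\times v$. Choose a smooth function $\lambda$ with $\lambda(x)=1/(\sqrt3|x|)$ for $|x|\ge\frac12$. At the base point $x$, define

$$\mathcal T^0_\xi=\exp\Big(\big(\lambda(x+\xi)+\vartheta(|\xi|)\big)[\xi]_\times\Big)\Big(I-\frac{h(|\xi|)}{1+h(|\xi|)}\Pi_\xi\Big).$$

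This map rotates about $\xi$ and slightly contracts $\xi^\perp$. By (4.3), its first derivatives are continuous and its second derivatives are $O(\log^4(1/|\xi|))$ near $\xi=0$. Hence $\mathcal T^0$ satisfies (a) and (b).

*Step 3: the iterates.* We omit the index $k$ and write $+$ for $k+1$. Suppose that $e,n$ are orthonormal and that

$$x_k=rn-\sigma e,\qquad \xi_k=\sigma e,\qquad x_{k+1}=rn.\tag{4.4}$$

At $k=k_0$, the pair $e,n$ is arbitrary. The step $\xi_k$ is an exact line search. Put $b=e\times n$ and, for any angle $\tau$,

$$w_\tau=\cos\tau\,n+\sin\tau\,b,\qquad t_\tau=e\times w_\tau=\cos\tau\,b-\sin\tau\,n.$$

Let $Q$ be the rotation through $\theta$ about $e$, so that $Qw_\psi=w_\chi$ and $Qt_\psi=t_\chi$. The transport $\mathcal T^0_{\xi_k}$ fixes $e$ and equals $Q/(1+h)$ on $e^\perp$. It produces the gradient difference

$$y=\sigma e+r\big(n-(1+h)Qn\big).\tag{4.5}$$

Thus $y^T\xi_k=\sigma^2$ and $|y|=O(\sigma)$. By (4.1), $y^Tt_\chi=-\kappa\sigma$.

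Define

$$e_+=\frac{t_\chi+\kappa e}{\sqrt{1+\kappa^2}},\qquad v=e_+\times w_\chi=\frac{\kappa t_\chi-e}{\sqrt{1+\kappa^2}},\qquad x_{k+2}=x_{k+1}+\sigma_+e_+.$$

The definition of $\chi$ gives $x_{k+2}=r\cos\chi\,w_\chi-\kappa\sigma_+v$. This vector is orthogonal to $e_+$, and its squared norm is $r^2-\sigma_+^2=r_+^2$. So (4.4) holds at $k+1$ with $n_+=\cos\psi_+\,w_\chi-\sin\psi_+\,v$. In the new frame, $t_{\psi_+}=v$.

This defines all the iterates, and $|x_k|\downarrow1$.

*Step 4: the Hessian approximations.* At step $k$ we use the corrected transport

$$\mathcal T_k=\mathcal T^0_{\xi_k}(I+Z_k),\qquad Z_k=\zeta\,(n+re/\sigma)\,b^T,$$

with a scalar $\zeta$ to be chosen. Since $Z_k^2=0$, $Z_ke=0$, and $Z_k^Tx_k=0$, the correction changes neither $s_k$ nor (4.5).

Let $H_k=\mathcal B_k^{-1}$, and let $K_k$ be its compression to the plane $e^\perp$. Fix a small $a>0$, and put

$$\epsilon_k=a\prod_{k_0\le j<k}(1+h_j)^{-1}.$$

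By (4.2), $\epsilon_k$ decays faster than any power of $k$. We claim that the scalars $\zeta$ can be chosen so that BFGS has the following properties: the vector $-H_kx_k$ is a positive multiple of $e$, and

$$K_k=\frac{t_\psi t_\psi^T}{1+\kappa_{k-1}^2}+E_k,\qquad \|E_k\|\le\frac{C_2\epsilon_k}{\sigma^2},\qquad \det K_k\le \epsilon_k.\tag{4.6}$$

The constant $C_2$ is fixed below, and $a$ is chosen afterwards.

To start, take $E_{k_0}=a\,w_\psi w_\psi^T$ and

$$H_{k_0}=V_0K_{k_0}V_0^T+ee^T,\qquad V_0=I-\frac{ex_{k_0}^T}{x_{k_0}^Te}.$$

This matrix is positive definite, has compression $K_{k_0}$, and satisfies $-H_{k_0}x_{k_0}=\sigma e$.

Assume the claim at $k$. The compression of $\mathcal T_kH_k\mathcal T_k^T$ to $e^\perp$ is

$$K'=(1+h)^{-2}Q(I+\zeta nb^T)K_k(I+\zeta bn^T)Q^T.$$

In particular, $\det K'=(1+h)^{-4}\det K_k$. For $|\zeta|\le1$,

$$(1+h)^2w_\chi^TK'n=\frac{\zeta\cos^2\psi\,(\zeta\cos\psi\cos\theta-\sin\chi)}{1+\kappa_{k-1}^2}+O(\|E_k\|).$$

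Here $\sin\chi$ is of order $\sigma$, and $\|E_k\|/\sigma^2$ is uniformly small when $a$ is small. By the intermediate value theorem, this expression vanishes for some $\zeta=O(\|E_k\|/\sigma)$. We choose that value.

Now $K'n$ is parallel to $t_\chi$. Since $K'$ is positive definite, it follows that

$$K'=q\,t_\chi t_\chi^T+p\,bb^T$$

for some $p,q>0$. From $n^TK'n=q\sin^2\chi$ and $\det K'=pq\sin^2\chi$, we find

$$q=\frac{1+O(C_2\epsilon_k/\sigma^5)}{(1+h)^2(1+\kappa_{k-1}^2)},\qquad p\le\frac{C\epsilon_k}{\sigma^2}.\tag{4.7}$$

For small $a$, the constant $C$ does not depend on $C_2$.

Let $V=I-ey^T/\sigma$. Then $Ve=0$ and $Vt_\chi=t_\chi+\kappa e$, so the inverse BFGS formula reads

$$H_{k+1}=VK'V^T+ee^T=q(1+\kappa^2)e_+e_+^T+p(Vb)(Vb)^T+ee^T.$$

Both $Vb$ and $e$ are orthogonal to $x_{k+1}$, while $e_+^Tx_{k+1}<0$. Thus $-H_{k+1}x_{k+1}$ is a positive multiple of $e_+$.

Compress this formula to $e_+^\perp$. Since $|Vb|\le C$, we obtain $K_{k+1}=vv^T/(1+\kappa^2)+O(p)$. This is the first part of (4.6) at $k+1$, and it fixes $C_2$. Finally,

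$$\det K_{k+1}=p\,\det[e,Vb,e_+]^2=\frac{p\sin^2\chi}{1+\kappa^2}=\frac{\det K'}{q(1+\kappa^2)}.$$

By (4.7) and $\kappa_{k-1}\le\kappa_k$, this is at most

$$\epsilon_k(1+h)^{-2}\big(1+O(C_2\epsilon_k/\sigma^5)\big).$$

For small $a$, the error term is at most $h_k$ for every $k$. Hence $\det K_{k+1}\le \epsilon_{k+1}$, and the induction is complete.

*Step 5: one transport for all Broyden parameters.* For large $k_0$, the balls of radius $k^{-2}$ about the vectors $\xi_k$ are disjoint and avoid the origin. Let $\varrho_k$ be a rescaled copy of a fixed bump function, supported in the $k$th ball, with $\varrho_k(\xi_k)=1$. Set

$$\mathcal T_\xi=\mathcal T_\xi^0\Big(I+\sum_k\varrho_k(\xi)Z_k\Pi_\xi\Big).$$

The norms $\|Z_k\|=O(\epsilon_k/\sigma_k^4)$ decay faster than any power of $k$. The sum is therefore smooth and vanishes to infinite order at $\xi=0$. For small $a$, the transport is invertible. It satisfies (a) and (b), and it equals $\mathcal T_k$ at step $k$. This proves (c) for BFGS.

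For the other parameters we use Dixon's argument [4]. With exact line searches, $\hat\gamma_i=\gamma_{i+1}$ in (2.4). So $\phi_i$ only adds a multiple of $\gamma_{i+1}\gamma_{i+1}^T$ to $B_{i+1}$. As long as positive definiteness is kept, this changes neither the next search ray nor the matrix $B_{i+1}-\gamma_{i+1}\gamma_{i+1}^T/\delta_{i+1}$. By induction, all admissible parameters generate the same iterates. ∎

## 5. Necessity of the locking condition

Under first-order locking, Lemma 3.1(b) shows that all sufficiently short steps admit a positive definite secant update. The converse also holds.

**Theorem 5.1.** *Suppose that a $C^{1,1}$ transport, isometric or not, does not lock to first order. Then there are a smooth function $f$, strongly retraction-convex in a relatively compact neighborhood $\Omega$ of a local minimizer, a point $x_0\in\Omega$, and a positive definite $\mathcal B_0$ such that $\langle s_0,y_0\rangle<0$ for every Wolfe step whose search curve stays in $\Omega$. Such steps exist, and they can be made arbitrarily short by the choice of $\mathcal B_0$.*

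*Proof.* Choose $x_0$ and a unit vector $v$ with $a=A_{x_0}^\perp(v)\ne0$. Use the coordinates $u=R_{x_0}^{-1}(x)$. For small $\rho>0$, let $Q$ be the identity on $v^\perp$, with $Qv=\frac12\rho|a|^2v$. Define

$$f=\tfrac12(u-\rho a)^TQ(u-\rho a)$$

near $x_0$, and extend $f$ smoothly. Let $\Omega$ be the ellipsoid on which this quadratic is less than $2f(x_0)$. On $\Omega$, we have $|u|=O(\sqrt\rho)$ and $|\mathrm Df|=O(\rho)$.

Retraction curves from $x_0$ are straight in these coordinates. By smoothness, retraction curves with unit initial velocity from points of $\Omega$ have acceleration $O(\sqrt\rho)$, and they leave $\Omega$ in time $O(\sqrt\rho)$. Along them, the second derivative of $f$ is at least $c\rho-C\rho^{3/2}$. Fix $\rho$ so small that this is positive. Then $f$ is strongly retraction-convex in $\Omega$.

Since $\operatorname{grad}f(x_0)=-\rho a$, the vector $\eta=v+\tau a$ is a descent direction for $\tau>0$. Choose a positive definite $\mathcal B_0$ with $\mathcal B_0\eta=\rho a$. For small $\tau$, the exact minimizer along this line is a Wolfe step in $\Omega$, and every Wolfe step in $\Omega$ has $\alpha_0=O(\tau)$. By (2.2) and (2.3), as $\tau\to0$,

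$$\langle s_0,y_0\rangle=\alpha_0^2\Big(\tfrac12\rho|a|^2-\rho|a|^2+o(1)\Big)<0.\qquad∎$$

## 6. Conclusion

For Riemannian BFGS on strongly retraction-convex functions, the two hypotheses of [7] play different roles. For $C^{1,1}$ transports, locking to first order is necessary for short steps always to admit an update, and it is sufficient for convergence. Isometry is then superfluous. The regularity $C^{1,1}$ cannot be replaced by $C^{1,\alpha}$ for any $\alpha<1$, even with exact locking, a quadratic objective, and exact line searches.

The counterexample covers the whole Broyden class, but the convergence theorem does not. For $\phi_k\in(0,1-\delta]$, inequality (3.2) is unavailable, and convergence with a general nonisometric $C^{1,1}$ transport remains open. The constants in Lemma 3.5 also grow rapidly with the dimension, so Theorem 3.1 does not give a useful bound on the number of iterations.
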